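# Stability in Random-Order Assignment Games: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers pay on arrival, a good matching is not enough for stability: prices fixed early must agree with demand revealed late. We determine the cost of this requirement when a known number of buyers arrive in uniformly random order, trades and prices are irrevocable, and each type of house has at least $k$ identical copies. For assignment games with arbitrary valuations, the best ex-ante stability index is $1-\Theta(k^{-1/3})$, whereas the best competitive ratio is $1-\Theta(k^{-1/2})$. The gap disappears for expected utilities. These can be placed in the $(1-O(k^{-1/2}))$-approximate core, and in the $1/e$-approximate core with no assumption on supply; both guarantees are optimal. The bounds do not depend on the number of buyers, the number of types, or the range of valuations. For buyers of bundles with degree of complementarity $d$ (MPH-$d$ valuations), the best ex-ante index is $1-\Theta((\log(1+d)/k)^{1/3})$ once $k/\log(1+d)$ is large.

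**Keywords.** Online Matching, Assignment Game, Stability, Random Order

## 1 Introduction

In the assignment game of Shapley and Shubik [15], every optimal matching can be supported by prices at which no group of buyers and sellers wants to trade on its own. Martinez, Garrido-Lucero and Grandi [14] proved a quantitative version of this fact. If prices are chosen after the market closes, a matching with a fraction $\lambda$ of the optimal welfare can be given stability index $\lambda$. For prices chosen on arrival, their general guarantee is $\lambda/2$.

This raises two questions. Can an online market with arbitrary valuations be nearly stable? And does pricing on arrival cost anything beyond the welfare already lost by matching on arrival? In adversarial order without free disposal, no constant fraction of the welfare can be guaranteed, so the first answer is no. We study random order, where nearly optimal welfare is attainable when supplies are large. There both answers are yes, and we find the exact orders of magnitude.

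**Contributions.** Buyers arrive in uniformly random order and their number is known. Each type of house has at least $k$ copies, and $d$ is the degree of complementarity of the valuations ($d=1$ for assignment games). Put $\gamma=\sqrt{\ln(1+d)/k}$.

- We give an algorithm with ex-ante stability index at least $1-13\gamma^{2/3}$ and competitive ratio at least $1-10\gamma$ (Theorem 4.3).

- For $k\ge 10^6\ln(1+d)$, no algorithm guarantees an ex-ante index above $1-\gamma^{2/3}/150$ (Theorem 4.4). For $d=1$, the hard markets have one type of house and valuations in $\{0,1\}$. Optimal welfare is trivial to obtain there, so the whole loss comes from prices.

- With different prices, the same trades put the expected utilities in the $(1-10\gamma)$-approximate core (Theorem 4.2). For assignment games with arbitrary supplies we obtain the optimal factor $1/e$ (Theorem 4.5).

- For assignment games with large supply, we determine all nine guarantees of [14] in random order, up to constant factors in the loss (Table 1).

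- In any arrival order, a random $\varepsilon$-fraction of the buyers of an assignment game, seen in advance, suffices to price any matching algorithm. Its ex-ante index is then within $O(1/\sqrt{\varepsilon k})$ of its optimality ratio (Corollary 3.6).

**Related work.** We use the metrics of [14], which build on the subset instability of Jagadeesan et al. [10]. For vertex-weighted markets in adversarial order, [14] leaves the ex-ante index open and reports simulations suggesting that it equals the competitive ratio. We do not settle that question. Our results show that its random-order analogue fails for large $k$.

Welfare in random order is well understood. Kleinberg [13] obtained the tight rate $1-\Theta(k^{-1/2})$ for one type of good. Kesselheim, Radke, Tönnis and Vöcking obtained $1/e$ for weighted matching [11], and $1-O(\sqrt{\log(1+d)/k})$ for packing programs with column sparsity $d$ [12]. We follow their scheme of solving the market seen so far and carrying out the newcomer's part. Lemma 4.1 is a continuous-time form of their backward argument. These results bound total welfare, whereas we need prices that control every coalition.

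Learning prices once from a sample goes back to Devanur and Hayes [5]; see also [2, 9, 16]. That work asks that demand at the learned prices nearly respect the supplies, and its supply requirements grow with the number of goods. We need only a small dual objective, and obtain it with no such dependence. Cube roots also occur in the welfare bounds for one-time learning, where updating the prices removes them [2]. For ex-ante stability, no updating rule can.

Our main tool combines level-by-level exponential penalties, familiar from display advertising [8, 6], with a leave-one-out argument in the style of Bousquet and Elisseeff [3]. The lower bound uses the second-moment method from hypothesis testing [17].

**Outline.** Section 2 defines the market and the metrics. Section 3 shows how to obtain good prices from a sample. Section 4 gives the online algorithms and the lower bounds, and Section 5 concludes. Three auxiliary proofs are in Appendix A.

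## 2 The Assignment Game with Identical Houses

A *market* $\Gamma$ has a set $B$ of $n$ buyers and $m$ types of houses. There are $k_j$ identical houses of type $j$, each owned by a different seller, and $S$ is the set of sellers. The market has *supply* $k$ if $k_j\ge k$ for all $j$.

Buyer $i$ generates utility $a_i(T)$ with a set $T\subseteq[m]$ of types, where $a_i$ is monotone and $a_i(\emptyset)=0$. Utilities and prices are measured net of the sellers' own valuations. In an *assignment game*, $a_i(T)=\max_{j\in T}a_{ij}$ and each buyer takes at most one house.

**Definition 2.1.** A *bid* is a nonnegative vector $g=(g_H)$ indexed by the sets $H\subseteq[m]$ with $1\le|H|\le d$. Write $g(T)=\sum_{H\subseteq T}g_H$ and $|g|=g([m])$. A market has **degree** $d$ if every buyer has a finite set $G_i$ of bids such that
$$a_i(T)=\max_{g\in G_i}g(T)\qquad\text{for all }T.$$

These are the MPH-$d$ valuations of Feige et al. [7]. Degree one covers assignment games and, more generally, submodular and XOS valuations. Every market has degree $m$. We assume without loss of generality that $G_i$ is closed under setting coordinates to zero. Throughout,
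$$\ell=\ln(1+d),\qquad \gamma=\sqrt{\ell/k}.$$

**Definition 2.2.** An **allocation** gives each buyer a set of houses of distinct types, gives each house to at most one buyer, and sets a price for each sold house. A buyer's utility $u_i$ is her generated utility minus her payments. A seller's utility $v_s$ is the payment she receives. We require all utilities to be nonnegative.

Allowing negative utilities would not improve the stability index (Lemma A.1).

For a coalition $C\subseteq B\cup S$, let $y(C)$ be the total utility of its members. Let $W(C)$ be the largest welfare they can generate by trading among themselves. Write $\mathrm{SW}=y(B\cup S)$ and $\mathrm{OPT}=W(B\cup S)$.

**Definition 2.3** ([10, 14]). The **subset instability** is $\mathcal I=\max_C\{W(C)-y(C)\}$. The **optimality ratio**, the **stability index** and the **core factor** are
$$\lambda=\frac{\mathrm{SW}}{\mathrm{OPT}},\qquad \mathcal J=1-\frac{\mathcal I}{\mathrm{OPT}},\qquad \kappa=\min_{C:\,W(C)>0}\frac{y(C)}{W(C)}.$$
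All three equal $1$ when $\mathrm{OPT}=0$.

The definitions give $0\le\kappa\le\mathcal J\le\lambda$. The utilities are said to lie in the $\kappa$-approximate core.

**Example 2.4.** Take $k$ identical houses and $N$ buyers who each generate utility $1$. Selling to everyone while supplies last is optimal. The only stable price, however, is $0$ if $N<k$ and $1$ if $N>k$. The first buyers must pay before it is clear which case holds.

## 3 Sub-Optimality and Prices

This section shows that it is enough to find one price vector with a small dual objective, and then constructs such a vector from a sample of the buyers.

### 3.1 Two Bounds on Subset Instability

For $p\in\mathbb R_+^m$, write $p(T)=\sum_{j\in T}p_j$ and define
$$\phi_i(p)=\max_T\{a_i(T)-p(T)\},\qquad D(p)=\sum_{i\in B}\phi_i(p)+\sum_jk_jp_j,\qquad D^*=\min_pD(p).$$
Always $D^*\ge\mathrm{OPT}$, with equality in assignment games [15].

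A trade in which buyer $i$ receives the types $T$ is *priced by $p$* if she pays $p_j$ for each $j\in T$. If $p(T)>a_i(T)$, these payments are scaled down to total $a_i(T)$. The next lemma is the easy direction of the subsidy duality in [10].

**Lemma 3.1.** *If some of the trades are priced by $p$, and these generate total utility $V$, then $\mathcal I\le D(p)-V$.*

*Proof.* Give buyer $i$ the target $\phi_i(p)$, and each seller of type $j$ the target $p_j$. The targets of a coalition $C$ sum to at least $W(C)$, and all the targets sum to $D(p)$.

Credit each agent with her utility if her trade is one of those priced by $p$, and with zero otherwise. Each credit is at most the agent's utility and at most her target. Hence $W(C)-y(C)$ is at most the sum of target minus credit over $C$. This is at most the same sum over all agents, which is $D(p)-V$. ∎

**Lemma 3.2.** *If removing a set $Z$ of agents leaves the optimal welfare unchanged, then $\mathcal I\ge\mathrm{OPT}-\mathrm{SW}+y(Z)$.*

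*Proof.* Take $C$ to be the complement of $Z$. ∎

### 3.2 The Smoothed Market

One additional buyer can change every equilibrium price of a market. We therefore replace the supply constraints by penalties that change slowly.

Fix $\tau\in(0,1]$ and let $\eta=\eta_\tau=\gamma/\sqrt\tau$. For integers $z\ge0$, define
$$\psi_j(z)=\frac1d\left(e^{\eta(z-\tau k_j)}-1\right)^+,\qquad \Psi_j(z)=\sum_{r=1}^z\psi_j(r).$$
The function $\psi_j$ is nondecreasing, vanishes for $z\le\tau k_j$, and satisfies
$$\psi_j(z+1)\le e^\eta\psi_j(z)+\frac{e^\eta-1}{d}.\tag{1}$$

**Definition 3.3.** A *profile* for $A\subseteq B$ selects a bid $g^i\in G_i$ for each $i\in A$. The *claim* of $i$ on type $j$ is $c_{ij}=\sum_{H\ni j}g^i_H$. Let $N_j(w)$ be the number of claims on $j$ that exceed $w$. The **smoothed market** $(A,\tau)$ selects a profile maximizing
$$F=\sum_{i\in A}|g^i|-\sum_j\int_0^\infty\Psi_j(N_j(w))\,dw.$$
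Let $\Phi(A)$ be the maximum. For the selected profile, let $T_i=\{j:c_{ij}>0\}$ and
$$\pi_{ij}(A)=\int_0^{c_{ij}}\psi_j(N_j(w))\,dw,\qquad U_i(A)=|g^i|-\sum_j\pi_{ij}(A),\qquad P_j(A)=\int_0^\infty\psi_j(N_j(w))\,dw.$$

Ties are broken by a rule that does not depend on the order of arrival. For example, attach an independent random label to each buyer, break ties lexicographically, and condition on the labels throughout.

We interpret $\pi_{ij}$ as a payment, $U_i$ as a utility and $P_j$ as a price. Part (c) below is the key property: it holds even for buyers outside $A$.

**Lemma 3.4.** *For every $A\subseteq B$ and $\tau\in(0,1]$:*

*(a) at most $(1+\eta)\tau k_j$ buyers have a positive claim on type $j$;*

*(b) $U_i(A)\ge0$ for $i\in A$, and $\sum_{i\in A}\pi_{ij}(A)\ge\tau k_jP_j(A)$ for every $j$;*

*(c) for every $i\in B$ and $T\subseteq[m]$,*
$$U_i(A\cup\{i\})+\sum_{j\in T}P_j(A)\ge(1-2\eta)\,a_i(T).$$

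*Proof.* (a) Suppose that $z=N_j(0)>(1+\eta)\tau k_j$. Since $\eta^2\tau k_j\ge\ell$, we have $\psi_j(z)>1$. Take the buyer with the smallest positive claim $c_{ij}$, and set to zero all her coordinates $g^i_H$ with $j\in H$. Then $|g^i|$ falls by $c_{ij}$, the penalty of type $j$ falls by $c_{ij}\psi_j(z)$, and no other penalty rises. This increases $F$, a contradiction.

(b) Replacing $g^i$ by zero lowers $N_j(w)$ by one for each $w<c_{ij}$. It therefore lowers $F$ by exactly $U_i(A)$. Optimality gives $U_i(A)\ge0$, and also
$$\Phi(A\setminus\{i\})\ge\Phi(A)-U_i(A).\tag{2}$$
Since $\psi_j(z)>0$ only when $z>\tau k_j$,
$$\sum_{i\in A}\pi_{ij}(A)=\int_0^\infty N_j(w)\,\psi_j(N_j(w))\,dw\ge\tau k_jP_j(A).$$

(c) Choose $g'\in G_i$ supported on subsets of $T$ with $|g'|=a_i(T)$. Its claims $c'_j$ vanish outside $T$ and sum to at most $d\,a_i(T)$.

Start from the optimal profile for $A$, and remove the bid of $i$ if $i\in A$. All counts are now at most $N_j(w)$. By (1), inserting $g'$ increases $F$ by at least
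$$a_i(T)-\sum_{j\in T}\int_0^{c'_j}\psi_j(N_j(w)+1)\,dw\ \ge\ (2-e^\eta)\,a_i(T)-e^\eta\sum_{j\in T}P_j(A)\ =:\ \Delta .$$

If $i\in A$, optimality gives $\Phi(A)\ge\Phi(A)-U_i(A)+\Delta$. If $i\notin A$, then (2) applied to $A\cup\{i\}$ gives
$$\Phi(A)+\Delta\le\Phi(A\cup\{i\})\le\Phi(A)+U_i(A\cup\{i\}).$$
In both cases $U_i(A\cup\{i\})\ge\Delta$. Divide by $e^\eta$, and use $U_i\ge0$ and $2e^{-\eta}-1\ge1-2\eta$. ∎

In an assignment game, $F$ weights the $r$-th largest claim on type $j$ by $1-\psi_j(r)$. Solving the smoothed market then amounts to one maximum-weight matching between buyers and slots $(j,r)$, with weights $(1-\psi_j(r))a_{ij}$. We make no computational claim for other valuations.

### 3.3 Prices from a Sample

A *$\tau$-sample* $A$ contains each buyer independently with probability $\tau$. For any functions $f_i$, it satisfies
$$\sum_{i\in B}\mathbb E\,f_i(A\cup\{i\})=\frac1\tau\,\mathbb E\sum_{i\in A}f_i(A).\tag{3}$$

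**Theorem 3.5.** *Let $\Gamma$ have supply $k$ and degree $d$, and let $A$ be an $\varepsilon$-sample with $\eta=\eta_\varepsilon\le1/4$. Compute $\hat p=P(A)/(1-2\eta)$ in the smoothed market $(A,\varepsilon)$. Then*
$$\mathbb E\,D(\hat p)\le(1+6\eta)\,D^*.$$

*Proof.* Lemma 3.4(c) gives $(1-2\eta)\phi_i(\hat p)\le U_i(A\cup\{i\})$ for every buyer. By (3) and Lemma 3.4(b),
$$(1-2\eta)\,\mathbb E\,D(\hat p)\le\frac1\varepsilon\,\mathbb E\Big[\sum_{i\in A}U_i(A)+\sum_j\varepsilon k_jP_j(A)\Big]\le\frac1\varepsilon\,\mathbb E\sum_{i\in A}|g^i|.$$

Let $p$ minimize $D$. We have $|g^i|\le a_i(T_i)\le\phi_i(p)+p(T_i)$, so Lemma 3.4(a) yields
$$\sum_{i\in A}|g^i|\le\sum_{i\in A}\phi_i(p)+(1+\eta)\,\varepsilon\sum_jk_jp_j .$$
The right side has expectation at most $(1+\eta)\varepsilon D^*$. Finally, $(1+\eta)/(1-2\eta)\le1+6\eta$ for $\eta\le1/4$. ∎

Together with Lemma 3.1, this gives an approximate version of the a posteriori pricing theorem of [14], with the price vector fixed in advance.

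**Corollary 3.6.** *Consider an assignment game with supply $k$, and suppose that an $\varepsilon$-sample of its buyers is seen in advance, where $\varepsilon k\ge16\ln2$. Run any matching algorithm, in any arrival order and with or without free disposal, and price every trade by $\hat p$. Then*
$$\mathbb E\,\mathcal J\ge\mathbb E\,\lambda-6\sqrt{\ln2/(\varepsilon k)} .$$

For instance, in vertex-weighted markets with such a sample, Ranking [1] priced by $\hat p$ has expected index at least $1-1/e-O(1/\sqrt{\varepsilon k})$.

## 4 Online Stable Allocations

We now assume that no information about the valuations is available in advance.

### 4.1 Stability in Random Order

The algorithm knows $n$, $d$ and the supplies. The buyers of an arbitrary market arrive in uniformly random order. Each buyer reveals her valuation on arrival, and the algorithm irrevocably chooses her houses and their prices. There is no free disposal.

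Following [14], each metric has three versions. The *ex-post* version is its worst value over orders and random choices. The *ex-ante* version is its expectation. The *average* version evaluates the metric at the expected utilities. All three metrics are concave in the utilities, so post $\le$ ante $\le$ avg. For $\lambda$, the last two coincide.

The algorithm draws $n$ independent uniform numbers in $[0,1]$ and assigns them, in increasing order, to the arrivals. We may therefore assume that the buyers have independent uniform arrival times. The set $A_\tau$ of buyers present at time $\tau$ is then a $\tau$-sample.

The next lemma controls how quickly houses run out. Its proof is in Appendix A.

**Lemma 4.1.** *For each $A\subseteq B$ and time $\sigma$, let $Q(A,\sigma)\subseteq A$ have at most $\sigma\rho(\sigma)$ members, where $\rho$ is integrable. Say that a buyer arriving at time $\sigma$ makes a request if she belongs to $Q(A_\sigma,\sigma)$. Let $X$ count the requests before time $\tau$, and let $M(\tau)=\int_0^\tau\rho$. Conditionally on the set of buyers who arrive before $\tau$,*
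$$\mathbb E\,z^X\le e^{(z-1)M(\tau)}\quad(z\ge1),\qquad \Pr[X=0]\ge e^{-M(\tau)}.$$

### 4.2 Average Stability

**Algorithm 1.** Order the houses of each type uniformly at random. When buyer $i$ arrives at time $\tau$:

1. Solve the smoothed market $(A_\tau,\tau)$. Buyer $i$ *requests* the types in $T_i$.
2. Let $R$ be the set of types $j$ already requested at least $k_j$ times. Give her the next house of each type in $T_i\setminus R$.
3. Charge her $\theta\pi_{ij}(A_\tau)$ for the house of type $j$, where $\theta=g^i(T_i\setminus R)/|g^i|$. Take $\theta=1$ if $g^i=0$.

The buyer generates at least $\theta|g^i|$, so her utility is at least $\theta U_i(A_\tau)\ge0$.

**Theorem 4.2.** *On every market with supply $k$ and degree $d$, Algorithm 1 satisfies*
$$\kappa^{\rm avg}\ge1-10\gamma.$$
*Moreover, for every $\varepsilon\in[0,1]$, the utility $V_\varepsilon$ generated by its trades after time $\varepsilon$ satisfies*
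$$\mathbb E\,V_\varepsilon\ge(1-\varepsilon-10\gamma)\,D^*.$$

*Proof.* Assume $\gamma<1/10$, as otherwise there is nothing to prove.

*Availability.* Condition on buyer $i$ arriving at time $\tau$ and on the set of earlier buyers. This fixes $g^i$, $U_i$ and the $\pi_{ij}$. By Lemma 3.4(a), Lemma 4.1 applies to the requests for type $j$ with $\rho(\sigma)=k_j(1+\gamma/\sqrt\sigma)$. Thus $M(\tau)\le k_j(\tau+2\gamma)$.

Suppose that $\tau\le1-4\gamma$. Markov's inequality with $z=e^\gamma\le1+\gamma+\gamma^2$ gives
$$\Pr[j\in R]\le\exp\big(k_j[(\gamma+\gamma^2)(\tau+2\gamma)-\gamma]\big)\le e^{-k\gamma(1-\tau-3\gamma)}=\frac{\xi(\tau)}{d+1},$$
where
$$\xi(\tau)=\min\{1,e^{-k\gamma(1-\tau-4\gamma)}\}.$$
The equality uses $k\gamma^2=\ell$.

Each set $H$ in a bid has at most $d$ types, so $\mathbb E[1-\theta]\le d\,\xi(\tau)/(d+1)$. Hence
$$\mathbb E\,\theta\ \ge\ \mathbb E\big[\theta\,\mathbf 1_{j\notin R}\big]\ \ge\ 1-\xi(\tau).\tag{4}$$
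For $\tau>1-4\gamma$, we have $\xi(\tau)=1$ and (4) is trivial. Also,
$$\int_0^1\xi\le4\gamma+\frac1{k\gamma}\le6\gamma,\qquad\int_0^12\eta_\tau\,d\tau=4\gamma .\tag{5}$$

*Expected utilities.* Count only the trades after time $\varepsilon$. Let $\bar u_i$ be the expected utility of buyer $i$ from these trades, and let $\bar v_j$ be that of a seller of type $j$. The houses were ordered at random, so $\bar v_j$ is the expected revenue of type $j$ divided by $k_j$.

Inside the integrals below, $A$ is a $\tau$-sample and all quantities refer to the smoothed market with parameter $\tau$. By (4),
$$\bar u_i\ge\int_\varepsilon^1(1-\xi(\tau))\,\mathbb E\,U_i(A\cup\{i\})\,d\tau .$$
By (4), (3) and Lemma 3.4(b),
$$\bar v_j\ge\frac1{k_j}\int_\varepsilon^1(1-\xi(\tau))\sum_{i\in B}\mathbb E\,\pi_{ij}(A\cup\{i\})\,d\tau\ge\int_\varepsilon^1(1-\xi(\tau))\,\mathbb E\,P_j(A)\,d\tau .$$
Lemma 3.4(c) and (5) now give, for all $i$ and $T$,
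$$\bar u_i+\sum_{j\in T}\bar v_j\ge a_i(T)\int_\varepsilon^1(1-\xi(\tau))(1-2\eta_\tau)\,d\tau\ge(1-\varepsilon-10\gamma)\,a_i(T).\tag{6}$$

*Conclusion.* Take $\varepsilon=0$ and sum (6) over the trades of a coalition's optimal allocation. This proves the first claim.

For the second, we may assume $c=1-\varepsilon-10\gamma>0$. By (6), $\phi_i(\bar v/c)\le\bar u_i/c$ for every $i$. Therefore $D^*\le D(\bar v/c)\le\mathbb E\,V_\varepsilon/c$. ∎

### 4.3 Ex-Ante Stability

The prices of Algorithm 1 change over time. These changes can cancel in expectation, but a coalition formed after the outcome is known can exploit them. We keep the trades and stop updating the prices.

**Algorithm 2.** Let $\varepsilon=\min\{1,\gamma^{2/3}\}$, and assign houses as in Algorithm 1. Until time $\varepsilon$, use its prices as well. At time $\varepsilon$, compute $\hat p$ from $A_\varepsilon$ as in Theorem 3.5, and price every later trade by $\hat p$. If $\varepsilon>1/4$, simply run Algorithm 1.

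**Theorem 4.3.** *On every market with supply $k$ and degree $d$, Algorithm 2 satisfies*
$$\mathcal J^{\rm ante}\ge1-13\Big(\frac{\ln(1+d)}k\Big)^{1/3},\qquad\lambda^{\rm ante}\ge1-10\Big(\frac{\ln(1+d)}k\Big)^{1/2}.$$

*Proof.* Welfare does not depend on prices, so the second bound follows from Theorem 4.2.

For the first, assume $\varepsilon\le1/13$, since $\mathcal J\ge0$. Note that $\eta_\varepsilon=\varepsilon$. Lemma 3.1, Theorem 3.5 and Theorem 4.2 give
$$\mathbb E\,\mathcal I\le\mathbb E\,D(\hat p)-\mathbb E\,V_\varepsilon\le(7\varepsilon+10\gamma)\,D^* .$$
Theorem 4.2 also gives $\mathrm{OPT}\ge\mathbb E\,V_0\ge(1-10\gamma)D^*$. Since $10\gamma=10\varepsilon^{3/2}\le2.78\,\varepsilon\le0.214$,
$$\frac{\mathbb E\,\mathcal I}{\mathrm{OPT}}\le\frac{9.78\,\varepsilon}{0.786}\le13\,\varepsilon .\qquad∎$$

No algorithm improves this rate. In Example 2.4, an imbalance of $\delta k$ buyers takes about $1/\delta^2$ arrivals to detect. Each wrong price among those arrivals creates instability, up to a total of about $\delta k$. The two quantities agree at $\delta=k^{-1/3}$. With complementarities, the algorithm must also detect which type is scarce.

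**Theorem 4.4.** *Let $d\ge1$ and $k\ge10^6\ln(1+d)$. For every randomized online algorithm, there is a market with supply $k$, degree $d$ and valuations in $\{0,1\}$ on which*
$$\mathcal J^{\rm ante}\le1-\frac1{150}\Big(\frac{\ln(1+d)}k\Big)^{1/3}.$$
*For $d=1$, this market is an assignment game with a single type of house.*

*Proof.* Let $\delta=\frac13(\ell/k)^{1/3}\le1/300$ and $q=\lfloor\delta k\rfloor\ge0.99\,\delta k$. There are $d$ types with $k$ houses each, and $2k$ buyers, indexed in order of arrival. Call the first $q$ buyers *early*.

Buyer $i$ wants a set $K_i\subseteq[d]$. She generates $1$ if $K_i$ is nonempty and she receives all its types, and $0$ otherwise. The events $j\in K_i$ are independent. Under $\mathbb P_0$, each has probability $\frac12-\delta$. Under $\mathbb P_j$, for $j\in[d]$, the probability for type $j$ is $\frac12+\delta$ and the others are unchanged.

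Call an outcome *typical* if each type of probability $\frac12-\delta$ is wanted by at most $k-\delta k$ buyers, and the type of probability $\frac12+\delta$, if any, by at least $k+\delta k$. We have $\delta^2k\ge11\ell$. By Hoeffding's inequality, under each distribution an outcome is atypical with probability at most
$$d\,e^{-\delta^2k}\le d(1+d)^{-11}<10^{-3}.$$

*Excess supply.* In a typical outcome of $\mathbb P_0$, all buyers can be satisfied. This remains true after removing the sellers who traded with early buyers, since at most $q$ sellers of each type are removed. Moreover, $\mathrm{OPT}-\mathrm{SW}$ is at least the number of unsatisfied early buyers with $K_i\ne\emptyset$. Adding the payments of the early buyers, Lemma 3.2 gives
$$\mathcal I\ge\sum_{i\le q}\big(\mathbf 1_{K_i\ne\emptyset}-u_i\big).\tag{7}$$

*Excess demand.* In a typical outcome of $\mathbb P_j$, only the supply of type $j$ is binding. After removing the early buyers who want $j$, at least $k$ such buyers remain. The optimal welfare is unchanged, and Lemma 3.2 gives
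$$\mathcal I\ge\sum_{i\le q}u_i\,\mathbf 1_{j\in K_i}.\tag{8}$$

*The early buyers do not reveal the distribution.* Let $L_j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on $K_1,\dots,K_q$. Then
$$\mathbb E_0L_j^2=\Big(1+\frac{4\delta^2}{1/4-\delta^2}\Big)^q\le e^{17\delta^3k}\le e^\ell\le2d .$$

For $i\le q$, put $Z_i=\frac1d\sum_jL_j\mathbf 1_{j\in K_i}$. The $d$ summands are independent under $\mathbb P_0$. Hence
$$\mu:=\mathbb E_0Z_i=\tfrac12+\delta,\qquad\mathbb E_0Z_i^2\le\mu^2+2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_0\min\{1,Z_i\}\ge\mathbb E_0\frac{Z_i}{1+Z_i}\ge\frac{\mu^2}{\mathbb E_0[Z_i(1+Z_i)]}\ge\frac{\mu^2}{\mu^2+\mu+2}\ge\frac1{11}.$$

For $i\le q$, the utility $u_i\in[0,1]$ depends only on $K_1,\dots,K_q$ and the algorithm's random choices. If $K_i=\emptyset$, then $u_i=Z_i=0$. The right sides of (7) and (8) lie in $[0,q]$, so the atypical outcomes cost at most $10^{-3}q$ in each. A change of measure gives
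$$\begin{aligned}
\mathbb E_0\,\mathcal I+\frac1d\sum_j\mathbb E_j\,\mathcal I
&\ge\sum_{i\le q}\mathbb E_0\big[\mathbf 1_{K_i\ne\emptyset}-u_i+u_iZ_i\big]-0.002\,q\\
&\ge\sum_{i\le q}\mathbb E_0\min\{1,Z_i\}-0.002\,q\ \ge\ 0.088\,q .
\end{aligned}$$

Draw the input from $\mathbb P_0$ with probability $1/2$, and otherwise from a uniformly chosen $\mathbb P_j$. Since $\mathrm{OPT}\le2k$,
$$\mathbb E[1-\mathcal J]\ge\frac{0.088\,q}{4k}\ge\frac1{150}\Big(\frac\ell k\Big)^{1/3}.$$
Conditionally on the multiset of valuations, the arrival order is uniform. Some fixed market therefore satisfies the same bound. ∎

### 4.4 Assignment Games

For assignment games, average stability has an exact answer that requires no assumption on supply. We use the matching rule of [11] and add core prices.

**Algorithm 3.** Reject all buyers before time $1/e$. When buyer $i$ arrives at time $\tau\ge1/e$, compute an optimal matching of $A_\tau$ to all the houses, together with a core point $(\alpha(A_\tau),\beta(A_\tau))$. Break ties independently of the order. If $i$ is matched to a seller $s$ whose house is unsold, sell it to her at price $\beta_s(A_\tau)$.

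**Theorem 4.5.** *On every assignment game, Algorithm 3 satisfies $\kappa^{\rm avg}\ge1/e$. No algorithm guarantees a larger constant on all assignment games.*

*Proof.* Write $a_{is}$ for the utility generated by buyer $i$ and seller $s$. At a core point, $\alpha_i+\beta_s\ge a_{is}$, with equality on matched pairs, and unmatched agents receive zero [15].

Apply Lemma 4.1 to the requests for one house, with $\rho(\sigma)=\mathbf 1_{\sigma\ge1/e}/\sigma$. Given the set of earlier buyers, the house is unsold at time $\tau\ge1/e$ with probability at least $1/(e\tau)$. With $A$ a $\tau$-sample, and using (3) for the seller,
$$\mathbb E\,u_i\ge\int_{1/e}^1\frac{\mathbb E\,\alpha_i(A\cup\{i\})}{e\tau}\,d\tau,\qquad\mathbb E\,v_s\ge\int_{1/e}^1\frac{\mathbb E\,\beta_s(A)}{e\tau^2}\,d\tau .$$
Since $i\in A$ with probability $\tau$, we have $\mathbb E\,\beta_s(A)\ge\tau\,\mathbb E\,\beta_s(A\cup\{i\})$. Therefore
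$$\mathbb E\,u_i+\mathbb E\,v_s\ge a_{is}\int_{1/e}^1\frac{d\tau}{e\tau}=\frac{a_{is}}e .$$

For tightness, recall that $\kappa^{\rm avg}\le\lambda^{\rm avg}$. With one house, no algorithm guarantees a constant fraction above $1/e$ of the expected maximum, even for i.i.d. values from an unknown distribution [4]. ∎

The remaining metrics admit no positive guarantee. The proof is in Appendix A.

**Proposition 4.6.** *For every $k$ and every online algorithm, both $\lambda^{\rm post}$ and $\kappa^{\rm ante}$ have infimum zero over assignment games with supply $k$.*

Finally, Kleinberg [13] showed that no algorithm selecting $k$ numbers in random order guarantees more than a $1-\Omega(k^{-1/2})$ fraction of the sum of the $k$ largest. This is the case of a single type of house, so Theorem 4.2 is tight for assignment games. Table 1 collects the results.

**Table 1.** Optimal guarantees for assignment games with supply $k$ in random order, as $k\to\infty$. The last row is known [12, 13]; the other two follow from the results above.

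| | ex-post | ex-ante | avg |
|---|---|---|---|
| $\kappa$ | $0$ | $0$ | $1-\Theta(k^{-1/2})$ |
| $\mathcal J$ | $0$ | $1-\Theta(k^{-1/3})$ | $1-\Theta(k^{-1/2})$ |
| $\lambda$ | $0$ | $1-\Theta(k^{-1/2})$ | $1-\Theta(k^{-1/2})$ |

## 5 Conclusions

In random order and with large supplies, online markets can be nearly stable under arbitrary valuations. In assignment games, stability of the expected utilities costs the same, up to constants, as efficiency. Stability of the realized allocation costs polynomially more, and committing to one price vector after a short initial phase attains the optimal rate.

Algorithms 1 and 2 make the same trades at different prices, and we have not determined whether one pricing rule can attain both optimal rates. For unit supply, the best ex-ante index lies between $1/(2e)$, obtained by combining [11] with the equal split of [14], and $1/e$. We have also taken valuations to be reported truthfully, and it would be useful to know which of these rates survive strategic reporting.

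## A Missing Proofs

**Lemma A.1.** *An algorithm that produces negative utilities can be repriced online so that all utilities are nonnegative and $\mathcal I$ does not increase.*

*Proof.* Within each trade, replace the negative utilities by zero and scale down the positive ones to preserve the total, which is nonnegative. Let $y'$ denote the new utilities, and let $Z$ be the set of agents whose utility was negative.

The total amount removed is $-y(Z)$. Hence every coalition $C$ satisfies
$$y'(C)\ge y(C\setminus Z)+y(Z)=y(C\cup Z).$$
Since $W(C)\le W(C\cup Z)$, we get $W(C)-y'(C)\le W(C\cup Z)-y(C\cup Z)\le\mathcal I$. ∎

**Proof of Lemma 4.1.** Let $f(A,\tau)$ be the expectation of $z^X$ given that $A$ is the set of buyers arriving before $\tau$. We use induction on $r=|A|$. The case $r=0$ is immediate.

For $r\ge1$, the last arrival time $\sigma$ has density $r\sigma^{r-1}/\tau^r$, and the last buyer is uniform in $A$. Given both, the other arrival times are independent and uniform on $[0,\sigma)$. Thus
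$$f(A,\tau)=\int_0^\tau\frac{r\sigma^{r-1}}{\tau^r}\cdot\frac1r\sum_{i\in A}z^{\mathbf 1[i\in Q(A,\sigma)]}f(A\setminus\{i\},\sigma)\,d\sigma .$$
For $z\ge1$, the induction hypothesis and the bound on $|Q(A,\sigma)|$ give
$$f(A,\tau)\le\frac1{\tau^r}\int_0^\tau\big(r\sigma^{r-1}+(z-1)\sigma^r\rho(\sigma)\big)e^{(z-1)M(\sigma)}\,d\sigma=e^{(z-1)M(\tau)},$$
because the integrand is the derivative of $\sigma^re^{(z-1)M(\sigma)}$.

For $z=0$, with $0^0=1$, we have $f(A,\tau)=\Pr[X=0]$. The same computation holds with the inequality reversed. ∎

**Proof of Proposition 4.6.** *The ex-post optimality ratio.* Suppose that $\lambda^{\rm post}\ge c>0$ on all markets with $k$ identical houses and $k+1$ buyers. Choose $L>k/c$, and let the values $L,L^2,\dots,L^{k+1}$ arrive in increasing order.

The first $r$ arrivals also begin a market in which all remaining values are zero. Rejecting the $r$-th buyer in that market gives $\lambda\le k/L<c$. Each of the $k+1$ buyers must therefore be served with probability one, which is impossible.

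*The ex-ante core factor.* Take $m$ types with $k$ houses each. For each type, take $k+1$ buyers who value only that type. Draw their values independently and uniformly from $\{1,L,L^2\}$, where $L>1$. Condition on the arrival order and the algorithm's random choices, and number the types in order of their first buyer's arrival.

Say that type $j$ *fails* if its first buyer has value $L$ and one of the following holds:

- She receives a house of type $j$, and the other $k$ buyers of that type have value $L^2$. One of them then has utility zero, while her seller receives at most $L$.
- She does not receive a house of type $j$, and the other $k$ buyers have value $1$. She then has utility zero, while every seller of type $j$ receives at most $1$.

In either case, $\kappa\le1/L$.

The decision about this first buyer depends only on her value and the values of buyers of types $1,\dots,j-1$. Conditionally on all the values of those earlier types, type $j$ therefore fails with probability $3^{-k-1}$. Whether the earlier types fail is already determined by that conditioning. Consequently,
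$$\mathbb E\,\kappa\le\frac1L+\big(1-3^{-k-1}\big)^m .$$
Some fixed choice of the values satisfies the same bound. Letting $L$ and $m$ grow completes the proof. ∎
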